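# On the rate at which patch averaging closes the local-global gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all overlapping patches of a signal are sparse in a dictionary, with known supports. Denoising the patches separately and averaging them is inferior to the global oracle, but repeating the procedure converges to it. We ask how many rounds this takes. For every dictionary, the excess error per sample after $k$ rounds tends to zero uniformly in the signal and its length. With one atom per patch, its worst case is exponentially small, of order $k^{-1/2}$, or asymptotic to $\kappa/\log k$. The cycles of the dependency graph decide which case occurs and give $\kappa$ exactly. For larger supports, the excess is $O(1/\log k)$ for algebraic dictionaries, and the Haar and DCT bases attain this order. Real dictionaries can be arbitrarily slow with two atoms per patch. Stable polynomial acceleration does not remove the logarithm, whereas a single round on windows of length $L$ leaves an excess of $O(1/L)$.

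## 1 Introduction

### 1.1 The need for a quantitative theory of patch averaging

Sparsity-based restoration is usually carried out on small overlapping patches. Each patch is approximated by a few atoms, and the results are averaged. Denoising with learned dictionaries [7] works in this way, and cycle spinning [4] rests on the same idea. The average need not have sparse patches, which has motivated repeated versions of the procedure, such as recursive cycle spinning [9] and boosting [17].

Batenkov, Romano and Elad [1] studied the signals for which this methodology is exactly justified, namely those in which every patch is sparse. They described these signals by walks in a dependency graph of the dictionary. They also showed that local patch averaging (LPA) falls short of the global oracle even when the supports are known, and computed this *local-global gap* for piecewise constant signals. Finally, they proved that the iterates of LPA converge to the oracle, and proposed iteration as an efficient way to compute it. Their proof gives no rate that is uniform in the signal.

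The general theory of projection methods does not supply one either. The exact operator-norm rate of averaged projections is known in terms of the Friedrichs number of the subspaces [16], and in infinite dimension projection methods can be arbitrarily slow [2, 16]. In our setting the operator-norm rate can degenerate as the signal grows, even for a constant signal. Average-case analyses [3, 15] avoid this difficulty, but they take the distribution of the small eigenvalues as given. What is missing is a way to derive that distribution, and with it the number of rounds, from the dictionary.

### 1.2 Results and organization of the paper

We study the largest excess error per sample, $G(k)$, that can remain after $k$ rounds of LPA. The main obstruction turns out to be a stretch where the signal becomes faint and then grows again. The oracle knows that the amplitudes on its two sides are tied together. LPA has to pass this information through the faint stretch, and does so very slowly.

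In Section 2 we show that $G(k)\to0$ for every dictionary, and that $G(k)=O(1/\log k)$ for algebraic ones. Section 3 contains the main result, a complete classification of the rates for one atom per patch. In its slow case, reaching a gap $\varepsilon$ takes $\exp((\kappa+o(1))/\varepsilon)$ rounds. In Section 4 we treat random supports, piecewise constant signals and all orthonormal bases, and construct arbitrarily slow dictionaries. In Section 5 we show that the usual accelerations keep the logarithm and that longer windows remove it. Section 6 discusses related techniques and the questions left open.

## 2 The local-global gap after $k$ rounds

We first express the gap through the small eigenvalues of a matrix, and then give bounds that need no structure in the dictionary.

### 2.1 Preliminaries

Fix a dictionary $D=[d_1,\dots,d_m]\in\mathbb R^{n\times m}$ with nonzero atoms, where $n\ge2$, and a sparsity level $1\le s\le n$. The value $s=n$, which is excluded in [1], places no cap on the supports. Signals have any length $N\ge n$ and are indexed cyclically. The $i$-th patch is $R_ix=(x_i,\dots,x_{i+n-1})^T$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $D$ and $s$. Logarithms are natural.

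**Definition 1.** A support sequence $\mathcal S=(s_1,\dots,s_N)$ is *valid* if $|s_i|\le s$, each $D_{s_i}$ has independent columns, and some signal $x$ satisfies $R_ix=D\alpha_i$ with $\operatorname{supp}\alpha_i=s_i$ for all $i$.

Let $V_i$ be the range of $D_{s_i}$ and $P_i$ the orthogonal projector onto it. As in [1], let $A_{\mathcal S}$ be the matrix obtained by stacking the blocks $(I-P_i)R_i$. One round of LPA applies the matrix

$$M_{\mathcal S}=\frac1n\sum_iR_i^TP_iR_i=I-H_{\mathcal S},\qquad H_{\mathcal S}=\frac1nA_{\mathcal S}^TA_{\mathcal S}.$$

Both matrices are positive semidefinite, so their eigenvalues lie in $[0,1]$.

Suppose that $x\in\ker A_{\mathcal S}$ is observed in white noise of variance $\sigma^2$. A matrix $F$ that fixes every vector of $\ker A_{\mathcal S}$ estimates $x$ with mean squared error $\sigma^2\operatorname{tr}F^TF$. The oracle is the orthogonal projector onto $\ker A_{\mathcal S}$, and its error is $\sigma^2\dim\ker A_{\mathcal S}$.

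**Definition 2.** The *gap* of such a matrix $F$ is $(\operatorname{tr}F^TF-\dim\ker A_{\mathcal S})/N$. We write $g_{\mathcal S}(k)$ for the gap of $M_{\mathcal S}^k$, and $G(k)$ for the supremum of $g_{\mathcal S}(k)$ over all lengths $N$ and all valid $\mathcal S$.

Thus $g_{\mathcal S}(k)=N^{-1}\sum(1-\mu)^{2k}$, where $\mu$ runs over the positive eigenvalues of $H_{\mathcal S}$. Let $N\nu_{\mathcal S}(\lambda)$ be the number of these eigenvalues in $(0,\lambda]$, and put $\nu=\sup_{\mathcal S}\nu_{\mathcal S}$. Splitting the sum at $\lambda$ gives

$$(1-2k\lambda)\,\nu_{\mathcal S}(\lambda)\le g_{\mathcal S}(k)\le\nu_{\mathcal S}(\lambda)+e^{-2k\lambda}.\tag{1}$$

**Proposition 1.** As $k\to\infty$ and $\lambda\to0$, the following hold.

1. The quantities $G(k)\log k$ and $\nu(\lambda)\log(1/\lambda)$ have the same lower limit and the same upper limit.
2. If $\nu(\lambda)\le C\sqrt\lambda$, then $G(k)\le C'k^{-1/2}$. The analogous statement holds for lower bounds.

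*Proof.* For item 1, use the left side of (1) with $\lambda=1/(k\log k)$ and the right side with $\lambda=(\log k)/k$. In both cases $\log(1/\lambda)\sim\log k$. Since $\nu$ is monotone, limits along these sequences agree with limits as $\lambda\to0$.

For item 2, the upper bound follows from $g_{\mathcal S}(k)\le\int_0^\infty2ke^{-2k\lambda}\nu_{\mathcal S}(\lambda)\,d\lambda$. The lower bound is (1) with $\lambda=1/(4k)$. ∎

We will often use the min-max principle in the following form. If $\|A_{\mathcal S}v\|^2\le n\lambda\|v\|^2$ on a subspace $Y$, then

$$N\nu_{\mathcal S}(\lambda)\ge\dim Y-\dim\ker A_{\mathcal S}.\tag{2}$$

### 2.2 General dictionaries

The next result adapts two arguments from the theory of $L^2$-invariants: cutting into finite blocks [8], and the integrality of determinants [13, 5].

**Theorem 1.** For every $D$ and $s$ we have $G(k)\to0$. If the entries of $D$ are algebraic numbers, then $G(k)=O(1/\log k)$.

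*Proof.* Fix $L\ge n$. If $N\ge2L$, cut the samples into at most $N/L$ arcs, of lengths between $L$ and $2L$. Let $A'$ be $A_{\mathcal S}$ without the rows of the patches that cross a cut. These rows involve fewer than $2n$ samples per cut, so

$$\dim\ker A'\le\dim\ker A_{\mathcal S}+2nN/L.$$

If $N<2L$, put $A'=A_{\mathcal S}$.

The matrix $H'=\frac1nA'^TA'$ is block diagonal. Its blocks have size at most $2L$ and come from a finite list that depends only on $D,s,L$. Let $\varepsilon_L>0$ be a lower bound for their positive eigenvalues. Since $H_{\mathcal S}\succeq H'$, at most $\dim\ker A'$ eigenvalues of $H_{\mathcal S}$ lie below $\varepsilon_L$. Hence

$$\nu(\lambda)\le2n/L\qquad\text{for }\lambda<\varepsilon_L.\tag{3}$$

Together with (1), this proves the first claim.

In the algebraic case, the entries of all the projectors lie in a number field of some degree $\delta$. There is a positive integer $q$, independent of $L$, such that for every block $B$ the entries of $qB$ are algebraic integers. Each row of $qB$ has fewer than $2n$ nonzero entries, taken from a fixed finite set. So the eigenvalues of $qB$ and of its Galois conjugates have modulus at most $C$.

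Up to sign, the product of the positive eigenvalues of $qB$ is a coefficient of its characteristic polynomial. It is therefore a nonzero algebraic integer whose conjugates have modulus at most $(1+C)^{2L}$. Its field norm has modulus at least 1, so the product is at least $(1+C)^{-2L(\delta-1)}$. Each positive eigenvalue is then at least $(1+C)^{-2L\delta}$. We may thus take $\varepsilon_L=e^{-C'L}$ in (3) and apply Proposition 1. ∎

## 3 Rates from the dependency graph

Throughout this section $s=1$ and the atoms have unit norm. We state the classification, relate the small eigenvalues to the faint stretches of a signal, and then count such stretches in the graph.

### 3.1 Gains and cycles

Let $S_T$ and $S_B$ extract the top and the bottom $n-1$ entries of a patch.

**Definition 3.** The graph $\mathcal G$ has the atoms as its vertices. It has an edge $u\to v$ with *gain* $\gamma_{uv}$ whenever

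$$S_Bd_u=\gamma_{uv}S_Td_v\ne0.$$

The *weight* of this edge is $\log|\gamma_{uv}|$. An atom $d$ is a *source* if $S_Td=0$ and a *sink* if $S_Bd=0$.

Up to conventions on degenerate edges, this is the one-atom dependency graph of [1], and the gains are its transfer coefficients. For a walk $W$, let $w(W)$ be its total weight and $|W|$ its number of edges. By a *cycle* we mean a simple directed cycle, possibly a loop. It is *expanding*, *neutral* or *contracting* according as its weight is positive, zero or negative.

**Definition 4.** Put $\kappa=\max(\kappa_1,\kappa_2)$, where empty suprema are zero and

$$\kappa_1=\sup\frac{|w(Z_1)|+\dots+|w(Z_r)|}{|W|},\qquad
\kappa_2=\sup\ 2\left(\frac{|Z_-|}{|w(Z_-)|}+\frac{|Z_+|}{|w(Z_+)|}\right)^{-1}.$$

The first supremum is over closed walks $W$ of weight zero and partitions of their edges, counted with multiplicity, into cycles $Z_1,\dots,Z_r$. The second is over contracting cycles $Z_-$ and expanding cycles $Z_+$ such that some walk from a source to a sink meets $Z_-$ and then, at the same or a later step, meets $Z_+$.

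**Theorem 2.** Let $D$ be any real dictionary and let $s=1$.

1. If $\kappa>0$, then $G(k)=(\kappa+o(1))/\log k$.
2. If $\kappa=0$ and $\mathcal G$ has a neutral cycle, then $G(k)\asymp k^{-1/2}$.
3. Otherwise $G(k)\le e^{-ck}$.

### 3.2 Patch disagreements and valleys

On the space $V_1\oplus\dots\oplus V_N$, consider the disagreement between consecutive patches,

$$\mathcal E(u)=\sum_i\|S_Bu_i-S_Tu_{i+1}\|^2.$$

Let $N\tilde\nu_{\mathcal S}(\lambda)$ be the number of eigenvalues of this form in $(0,\lambda]$, and put $\tilde\nu=\sup_{\mathcal S}\tilde\nu_{\mathcal S}$.

**Lemma 1.** For $0<\lambda<1$ we have $\tilde\nu_{\mathcal S}(4\lambda/n^2)\le\nu_{\mathcal S}(\lambda)\le\tilde\nu_{\mathcal S}(4\lambda)$.

*Proof.* Define $Ux=(n^{-1/2}P_iR_ix)_i$. Then $H_{\mathcal S}=I-U^*U$ has the same eigenvalues below 1 as $I-UU^*$. Let $\xi_{t,j}$ be the $j$-th entry of $u_{t-j+1}$. The numbers $\xi_{t,1},\dots,\xi_{t,n}$ are the values that the patches assign to sample $t$. Writing $\bar\xi_t$ for their mean, we have

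$$\langle u,(I-UU^*)u\rangle=\sum_t\sum_{j=1}^n(\xi_{t,j}-\bar\xi_t)^2,\qquad
\mathcal E(u)=\sum_t\sum_{j=1}^{n-1}(\xi_{t,j+1}-\xi_{t,j})^2.$$

The positive eigenvalues of the Laplacian of a path with $n$ vertices are $4\sin^2(\pi j/2n)$ for $1\le j<n$, and they lie in $[4/n^2,4]$. So $\mathcal E$ lies between $4/n^2$ and $4$ times the first form, and the min-max principle applies. ∎

Let $\mathcal S$ be valid, with signal $x$. At each position with nonempty support write $R_ix=a_id_{v_i}$, and call $h_i=\log|a_i|$ the *height*. Call $(i,i+1)$ a *link* if the overlap $S_BR_ix=S_TR_{i+1}x$ is nonzero. At a link, $v_i\to v_{i+1}$ is an edge with gain $a_{i+1}/a_i$. At any other pair, $s_i$ is empty or a sink, and $s_{i+1}$ is empty or a source.

There are consequently two possibilities. Either $\mathcal S$ is a closed walk whose gains multiply to 1, or its nonempty positions split into *runs*, each of which is a walk from a source to a sink. Conversely, every such sequence of length $N\ge n$ is valid. Indeed, the gains define vectors $a_id_{v_i}$ that agree on consecutive overlaps, and these are the patches of one signal.

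In the coordinates $u_i=f_iR_ix$ we have

$$\|u\|^2=\sum_ia_i^2f_i^2,\qquad\mathcal E(u)=\sum_{\text{links}}b_i(f_{i+1}-f_i)^2,\qquad b_i=\|S_BR_ix\|^2.\tag{4}$$

Let $c_0$ be the least nonzero value among the $\|S_Bd_v\|^2$ and $\|S_Td_v\|^2$. Then every link satisfies

$$c_0\max(a_i^2,a_{i+1}^2)\le b_i\le\min(a_i^2,a_{i+1}^2).\tag{5}$$

**Definition 5.** A *valley of depth* $T>0$ consists of positions $i<j<l$ in one run with $h_i-h_j\ge T$ and $h_l-h_j\ge T$. For a closed walk, we regard $1,\dots,N$ as one run. Let $\operatorname{val}_{\mathcal S}(T)$ be the largest number of valleys whose intervals $[i,l]$ pairwise share no link.

The following lemma is a version, suited to (4), of the correspondence between wells and small eigenvalues established for Jacobi matrices by Kotowski and Virág [12, Proposition 1.2].

**Lemma 2.** For every $T>0$ and every integer $L\ge1$:

1. $N\tilde\nu_{\mathcal S}(4e^{-2T})\ge\operatorname{val}_{\mathcal S}(T)-1$.
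2. $N\tilde\nu_{\mathcal S}(\lambda)\le\operatorname{val}_{\mathcal S}(T)+N/L$ whenever $\lambda<c_0e^{-2T}L^{-2}$.

*Proof.* For item 1, take a largest family of valleys and cut the link $(j,j+1)$ at the bottom of each. Consider the functions $f$ that are constant on the resulting pieces. By (5), both pieces adjacent to the cut at $j$ contain a position $p$ with $a_p^2\ge e^{2T}b_j$. Each piece has two ends, so

$$\mathcal E(u)\le\sum_{\text{cuts}}2b_j(f_j^2+f_{j+1}^2)\le4e^{-2T}\|u\|^2.$$

The number of pieces exceeds $\dim\ker\mathcal E$ by at least $\operatorname{val}_{\mathcal S}(T)-1$, which proves item 1.

For item 2, if $\mathcal S$ is a closed walk, first delete the link $(N,1)$. This leaves the kernel unchanged. Scan each run from the left. As soon as the current piece contains a valley, delete its last link and start a new piece at its last position. This deletes at most $\operatorname{val}_{\mathcal S}(T)$ links and leaves pieces without valleys. After at most $N/L$ further deletions, every piece has at most $L$ positions.

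Let $p$ be a highest position in a piece. If $j$ lies between $i$ and $p$, then $h_j>h_i-T$, since otherwise there would be a valley. By (5) and the Cauchy–Schwarz inequality,

$$a_i^2(f_i-f_p)^2\le Lc_0^{-1}e^{2T}\sum_jb_j(f_{j+1}-f_j)^2,$$

where the sum is over the links of the piece. Summing over $i$ shows that the piece has only one eigenvalue below $c_0e^{-2T}L^{-2}$. Deleting links decreases $\mathcal E$, so the number of eigenvalues of $\mathcal E$ in $[0,\lambda]$ is at most the number of pieces. That number is at most $\dim\ker\mathcal E+\operatorname{val}_{\mathcal S}(T)+N/L$. ∎

### 3.3 Counting valleys

Let $T_0$ be $m$ times the largest modulus of an edge weight, or zero if there are no edges. Erasing cycles as they appear splits any walk into cycles and a path with fewer than $m$ edges. The weight of this path has modulus at most $T_0$.

**Lemma 3.** For $T>T_0$, every valid $\mathcal S$ satisfies

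$$\frac{\operatorname{val}_{\mathcal S}(T)}N\le\frac{\kappa}{2(T-T_0)}.$$

Moreover, $\sup_{\mathcal S}(\operatorname{val}_{\mathcal S}(T)-1)/N\ge(\kappa-o(1))/(2T)$ as $T\to\infty$.

*Proof.* In a valley $i<j<l$, the descent $[i,j]$ contains contracting cycles of total weight at most $-(T-T_0)$. The ascent $[j,l]$ contains expanding cycles of total weight at least $T-T_0$.

Suppose that $\mathcal S$ is a closed walk, and remove these cycles for a largest family of valleys. The remaining edges have equal in-degree and out-degree at every vertex, so they also split into cycles. Hence $\kappa_1N\ge2(T-T_0)\operatorname{val}_{\mathcal S}(T)$.

Suppose instead that $\mathcal S$ consists of runs. Let $Z_-$ minimize $|Z|/|w(Z)|$ among the contracting cycles of the descent, and let $Z_+$ minimize it among the expanding cycles of the ascent. This pair is admissible for $\kappa_2$, and therefore $l-i\ge2(T-T_0)/\kappa_2$. This proves the upper bound in both cases.

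For the lower bound, take $W$ and $Z_1,\dots,Z_r$ as in the definition of $\kappa_1$, with $\omega=\frac12\sum|w(Z_j)|>0$. Put $q=\lceil T/\omega\rceil$. Traverse $W$ once, inserting $q$ extra turns around each contracting $Z_j$. Then traverse it again, inserting $q$ extra turns around each expanding $Z_j$. The resulting closed walk has length at most $(q+2)|W|$. It descends by $q\omega$ and returns to its initial height. Repeating it an even number of times makes the product of its gains equal to 1. With many repetitions, the density of valleys is asymptotically at least

$$\frac1{(q+2)|W|}\sim\frac1{2T}\cdot\frac{\sum|w(Z_j)|}{|W|}.$$

Finally, take an optimal pair for $\kappa_2$ and a fixed walk that shows it to be admissible. Insert $\lceil(T+C)/|w(Z_\pm)|\rceil$ turns around $Z_\pm$, where $C$ bounds the modulus of the weight of any part of that walk. This gives a run of length $2T/\kappa_2+O(1)$ containing a valley of depth $T$. Concatenating many copies completes the proof. ∎

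*Proof of Theorem 2.* By Lemma 1, Proposition 1 and (1), it suffices to estimate $\tilde\nu$.

**Case 1.** Lemma 3 and item 1 of Lemma 2, with $4e^{-2T}=\lambda$, give $\tilde\nu(\lambda)\ge(\kappa-o(1))/\log(1/\lambda)$. For the matching upper bound, use item 2 with $L=\lceil\log^2(1/\lambda)\rceil$, and define $T$ by $c_0e^{-2T}L^{-2}=2\lambda$. Then $2T\sim\log(1/\lambda)$, and the term $1/L$ is negligible.

**Case 2.** By Lemma 3 there are no valleys of depth $T_0+1$. Item 2 of Lemma 2, with $L$ of order $\lambda^{-1/2}$, gives $\tilde\nu(\lambda)\le C\sqrt\lambda$. Conversely, repeat a neutral cycle an even number of times. The heights stay bounded, so the eigenvalues of (4) are within constant factors of $4\sin^2(\pi j/N)$, for $0\le j<N$. Letting $N\to\infty$ gives $\tilde\nu(\lambda)\ge c\sqrt\lambda$ for small $\lambda$.

**Case 3.** There is no closed walk of weight zero, because its cycles would not be neutral and would give $\kappa_1>0$. So every valid support consists of runs. In a run, let $p$ be the last position whose atom lies on an expanding cycle, or the first position if there is none. A source lies on no cycle and $\kappa_2=0$, so no atom up to position $p$ lies on a contracting cycle.

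Thus all cycles traversed before $p$ expand, and all those traversed after $p$ contract. Erasing cycles gives $h_j-h_i\ge c|i-j|-C$ whenever $j$ lies between $i$ and $p$. By (5),

$$|a_i|\,|f_i-f_p|\le C\sum_je^{-c|i-j|}\sqrt{b_j}\,|f_{j+1}-f_j|.$$

Young's convolution inequality now bounds $\sum a_i^2(f_i-f_p)^2$ by a constant times the run's contribution to $\mathcal E$. Hence all positive eigenvalues are bounded below uniformly in $\mathcal S$, and (1) finishes the proof. ∎

## 4 Examples

We begin with direct applications of Theorem 2. We then show that valleys also occur in standard dictionaries with larger supports, where new rates become possible as well.

### 4.1 Signature dictionaries and rotations

Let $s=1$. A signature dictionary [1] whose graph is a single cycle has $G(k)\asymp k^{-1/2}$, because that cycle is neutral.

The atoms $(0,1)^T,(1,2)^T,(1,0)^T$ generate geometric bursts of any length. Their only cycle is expanding, so LPA converges exponentially fast. Adding the atom $(2,1)^T$ creates a contracting loop and changes the rate to $G(k)\sim\log2/\log k$.

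All three cases occur among the orthonormal bases

$$d_1=(\cos\theta,\sin\theta)^T,\qquad d_2=(-\sin\theta,\cos\theta)^T.$$

For $\theta=0$ there are no cycles. For $0<\theta<\pi/2$ the gains are $\gamma_{11}=\tan\theta$, $\gamma_{22}=-\cot\theta$, $\gamma_{12}=-1$ and $\gamma_{21}=1$. Hence $\kappa=|\log\tan\theta|$, and the rate is logarithmic unless $\theta=\pi/4$. Typical supports are almost as slow as the worst ones. The following result is proved in Appendix A.

**Proposition 2.** Let $0<\theta<\pi/2$ with $\theta\ne\pi/4$. For $N$ divisible by 4, draw $\mathcal S$ uniformly from the valid supports of nonzero signals of length $N$. The lower and upper limits of $\mathbb E\,g_{\mathcal S}(k)$ as $N\to\infty$ are both $(2\kappa^2+o(1))/\log^2k$ as $k\to\infty$.

### 4.2 Piecewise constant signals

In [1] these signals are represented in the Heaviside dictionary, the upper triangular matrix of ones. The rows of its inverse are the vectors $e_t-e_{t+1}$ and $e_n$. By the next result, proved in Appendix B, this dictionary has $G(k)\asymp k^{-1/2}$ for every $s$.

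**Proposition 3.** Let $D$ be invertible, with every row of $D^{-1}$ proportional to some $e_t$ or $e_t\pm e_{t'}$. Then $G(k)\le Ck^{-1/2}$. If the constant patch uses at most $\min(s,n-1)$ atoms, then $G(k)\asymp k^{-1/2}$.

The Haar basis behaves differently, because its supports can record ratios between jumps.

**Theorem 3.** Let $D$ be the Haar basis with $n=2^J\ge8$, and let $s\ge2J$. Then $G(k)\asymp1/\log k$. The lower bound already holds for piecewise constant signals with at most two jumps per patch.

*Proof.* The upper bound is Theorem 1. For the lower bound, put $\tau=n/2-1\ge3$ and fix integers $q\ge1$ and $r\ge5$. Let $x$ be constant on each of $2rq+1$ consecutive cells of length $n/2$. Its first $2rq$ jumps are

$$\delta_j=(-\tau)^{\operatorname{dist}(j,\,2q\mathbb Z)},$$

and the last jump makes their sum zero. Add a constant to $x$ so that every patch has nonzero mean.

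A patch contains at most two jumps. Each jump activates at most one wavelet per scale, and the coarsest wavelet is shared. Including the constant atom, a patch therefore uses at most $2J$ atoms. Let $\mathcal S$ be the resulting support.

If the jumps $\delta_j,\delta_{j+1}$ lie at offsets $p$ and $p+n/2$ in a patch, then its coarsest wavelet coefficient is proportional to $p\delta_j+(n/2-p)\delta_{j+1}$. For $1\le j<2rq$, this vanishes at $p=1$ or at $p=\tau$. Every $v\in\ker A_{\mathcal S}$ is constant on the cells, because of the finest wavelets. The relations just found force its first $2rq$ jumps to be proportional to those of $x$. So $\dim\ker A_{\mathcal S}\le2$.

Divide the first $2rq$ jumps into $r$ consecutive groups of size $2q$. Let $Y$ consist of the signals, constant on the cells, whose jumps in group $l$ are $\beta_l\delta_j$, where $\beta_1=\beta_r=0$, and whose last jump is zero. Periodicity imposes one linear condition and the additive constant is free, so $\dim Y\ge r-2$.

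A patch of $v\in Y$ is a multiple of the patch of $x$ plus a constant, unless it contains jumps from two groups. In that case the jumps of $x$ involved have moduli $1$ and $\tau$. Hence $\|A_{\mathcal S}v\|^2\le C\sum\beta_l^2$. The largest jump in each group gives $\|v\|^2\ge\frac14\tau^{2q}\sum\beta_l^2$. Letting $r\to\infty$ in (2) yields $\nu(C\tau^{-2q})\ge1/(qn)$, and Proposition 1 applies. ∎

### 4.3 Orthonormal dictionaries

When the size of the supports is not capped, all orthonormal bases can be classified. Call an atom *elementary* if it has the form $\pm e_t$ or $(\pm e_t\pm e_{t'})/\sqrt2$. The following is proved in Appendix C.

**Theorem 4.** Let $D$ be an orthogonal matrix and let $s=n$.

1. If $D$ is a signed permutation matrix, then $G(k)=0$ for $k\ge1$.
2. If all atoms are elementary and $D$ is not a signed permutation matrix, then $G(k)\asymp k^{-1/2}$.
3. Otherwise $\liminf G(k)\log k>0$.

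If $n\ge3$ and the first and last rows of $D$ have no zero entry, then

$$\liminf_{k\to\infty}G(k)\log k\ge\tfrac12\log\rho_n>0.24,$$

where $\rho_n>1$ solves $\sum_{i=1}^{n-1}\rho^{-i}=1$.

Together with Theorem 1, this gives $G(k)\asymp1/\log k$ for the DCT-II and Hadamard bases with $s=n\ge3$. The constant in the asymptotic lower bound does not deteriorate with the patch size.

### 4.4 Arbitrarily slow dictionaries

For $s=1$, Theorem 2 gives the bound $O(1/\log k)$ without any arithmetic assumption. For $s=2$ such an assumption is necessary. The construction uses Liouville-type angles, a familiar source of counterexamples for $L^2$-invariants [14, Chapter 13].

**Theorem 5.** Let $\phi(k)\to0$. There is an angle $\theta\in(0,\pi)$ such that the dictionary

$$D=\begin{bmatrix}1&0&1&-1&\cos\theta\\0&0&1&0&1\\0&1&1&1&\cos\theta\end{bmatrix},$$

with $s=2$, has $G(k)>\phi(k)$ for infinitely many $k$.

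*Proof.* Assume that $\theta/\pi$ is irrational. Let $N=r(2q+1)$ and

$$x_t=\sin\bigl(\theta\operatorname{dist}(t,(2q+1)\mathbb Z)\bigr).$$

The patches of $x$ have representations with the following supports. Irrationality ensures that both coefficients are nonzero in each case.

| Center modulo $2q+1$ | Support | Plane spanned |
|---|---|---|
| $0$ | $\{1,2\}$ | $u_2=0$ |
| $\pm1,\dots,\pm(q-1)$ | $\{4,5\}$ | $u_1+u_3=2u_2\cos\theta$ |
| $q$ | $\{1,3\}$ | $u_2=u_3$ |
| $q+1$ | $\{2,3\}$ | $u_1=u_2$ |

Let $Y$ be the space defined by the constraints in the first two rows. Its elements are obtained by multiplying the two halves of the $l$-th period of $x$ by arbitrary factors $\beta_l,\beta_l'$. So $\dim Y=2r$. On this space,

$$\|A_{\mathcal S}v\|^2=\sin^2(q\theta)\sum_l(\beta_l-\beta_l')^2,\qquad
\|v\|^2\ge\sin^2\theta\sum_l(\beta_l^2+\beta_l'^2).$$

In particular $\dim\ker A_{\mathcal S}=r$. By (1) and (2),

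$$G(k)\ge\frac1{2q+1}\left(1-\frac{2k\sin^2(q\theta)}{\sin^2\theta}\right).$$

Let $O_j$ be the set of $\theta\in(0,\pi)$ for which the right side exceeds $\phi(k)$ for some $q$ and some $k\ge j$. This set is open and contains every rational multiple of $\pi$ in the interval. By Baire's theorem, $\bigcap_jO_j$ contains an irrational multiple of $\pi$. ∎

## 5 Other averaging algorithms

We now ask whether a different use of the same local projections can do better.

### 5.1 Acceleration

Say that a matrix $F$ has *amplification* at most $\Lambda$ if $\|v-Fv\|\le\Lambda\|H_{\mathcal S}^{1/2}v\|$ for all $v$. This bounds the correction that $F$ makes in terms of the patch residuals.

**Proposition 4.** Suppose that $\liminf G(k)\log k\ge a>0$. Any rule that assigns to each valid $\mathcal S$ a matrix of amplification at most $\Lambda$ has worst-case gap at least $(a-o(1))/(2\log\Lambda)$ as $\Lambda\to\infty$.

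*Proof.* Such a matrix fixes $\ker A_{\mathcal S}$. A unit eigenvector $v$ of $H_{\mathcal S}$ with eigenvalue at most $\lambda$ satisfies $\|Fv\|^2\ge1-2\Lambda\sqrt\lambda$. Summing over an orthonormal eigenbasis shows that the gap is at least $(1-2\Lambda\sqrt\lambda)\nu_{\mathcal S}(\lambda)$. Take $\lambda=(\Lambda\log\Lambda)^{-2}$ and use Proposition 1. ∎

This covers three standard modifications of LPA.

1. **Stable polynomial acceleration.** Let $F=p(M_{\mathcal S})$, where $\deg p\le k$, $p(1)=1$ and $|p|\le1$ on $[0,1]$. Markov's inequality gives $|p'|\le2k^2$ there. So $|1-p(1-\lambda)|\le\min(2,2k^2\lambda)\le2k\sqrt\lambda$, and we may take $\Lambda=2k$.
2. **Sequential projections.** Let $F=F_k\cdots F_1$, where each $F_j$ projects a family of disjoint patches, as in recursive cycle spinning. Then $\|v-Fv\|\le\sum_j\|v-F_jv\|\le k\|A_{\mathcal S}v\|$, and we may take $\Lambda=k\sqrt n$.
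3. **Quadratic penalties.** For $F=(I+\beta H_{\mathcal S})^{-1}$ we may take $\Lambda=\sqrt\beta/2$.

In case 1 of Theorem 2, the first two methods can therefore improve the asymptotic worst-case gap by a factor of at most 2. The third needs a penalty exponential in $1/\varepsilon$ to reach a gap $\varepsilon$.

### 5.2 Longer windows

For $n\le L\le N$, let $R_i^{(L)}$ extract the $L$ samples starting at $i$. Let $W_i\subset\mathbb R^L$ consist of the vectors whose successive patches lie in $V_i,\dots,V_{i+L-n}$, and let $\Pi_i$ be the orthogonal projector onto $W_i$. One round of averaging over these windows applies

$$F_L=\frac1L\sum_i(R_i^{(L)})^T\,\Pi_i\,R_i^{(L)}.$$

**Proposition 5.** For every dictionary and every valid support, the gap of $F_L$ is at most $2s/L$.

*Proof.* The matrix $F_L$ fixes $\ker A_{\mathcal S}$ and satisfies $0\preceq F_L\preceq I$. Thus

$$\operatorname{tr}F_L^2\le\operatorname{tr}F_L=\frac1L\sum_i\dim W_i.$$

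The vectors of $W_i$ whose first and last patches vanish form a subspace of codimension at most $2s$. Extended by zero, they belong to $\ker A_{\mathcal S}$. If $\Pi$ is the oracle projector, it follows that

$$\dim W_i-2s\le\operatorname{tr}\bigl(R_i^{(L)}\Pi(R_i^{(L)})^T\bigr).$$

The right sides sum to $L\dim\ker A_{\mathcal S}$, which proves the claim. ∎

For the dictionaries in case 1 of Theorem 2, one round on windows of length $L$ thus gives a guarantee that ordinary LPA needs exponentially many rounds, in $L$, to match.

## 6 Discussion

We have shown that the number of LPA rounds needed for a given gap per sample is bounded independently of the signal length. Whether this number is moderate depends on the dictionary, and orthonormality does not ensure that it is.

### 6.1 Relation to other results

Logarithmic accumulation of small eigenvalues is known in other settings. Dyson [6] found the $1/\log^2$ law for a disordered chain, and Kotowski and Virág [12] proved it in general. Proposition 2 is an instance of this phenomenon. Lück's bound [13] is the model for Theorem 1, and Grabowski [10] showed that it is nearly attained by group ring elements, using chains with exponentially small eigenvalues.

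In our problem the operator varies over all supports, and each support must be realized by a signal. This requirement determines the constant $\kappa$ and separates the three cases of Theorem 2. It is also why exponential growth in one direction is not enough to slow LPA down, as the geometric bursts of Section 4.1 show.

### 6.2 Further extensions

Our results concern one-dimensional signals with oracle supports. The worst supports depend on $k$, and in Theorems 3 and 4 they rely on exact cancellations. Theorem 4 also allows full supports, and we do not know the least sparsity at which the DCT becomes logarithmically slow. More generally, we have no classification of all dictionaries for $s\ge2$, where the gains become linear relations between subspaces. By Theorem 5, such a classification must involve arithmetic properties of the atoms.

## Appendix A: Proof of Proposition 2

In a nonzero signal, $x_{i+1}/x_i$ equals $\tan\theta$ or $-\cot\theta$, according to the atom at position $i$. For $N$ divisible by 4, the supports in question are therefore exactly the words that use each atom $N/2$ times. So $\kappa^{-1}\log|x_i/x_1|$ is a simple random walk bridge. Moreover, $h_i-\log|x_i|$ is bounded by a constant.

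First consider an unconditioned simple random walk and an integer depth $p$. A largest family of valleys is found greedily. We wait for a drop of $p$ from the running maximum, then for a rise of $p$ from the subsequent running minimum, and then restart.

In each phase, the distance from the running extremum is a simple random walk on the nonnegative integers that stays at 0 with probability $1/2$. Its mean passage time $t_j$ from $j$ to $j+1$ satisfies $t_0=2$ and $t_j=t_{j-1}+2$. Each phase thus has mean length $p(p+1)$. By the elementary renewal theorem, the expected number of valleys per step tends to $1/(2p(p+1))$.

The bridge has the same limit. To see this, cut it into blocks of $B$ steps. This changes the number of valleys by at most one per block, and the steps in each block converge in law to independent signs as $N\to\infty$. Now let $B\to\infty$.

Taking $p=T/\kappa+O(1)$, we find that the lower and upper limits of $\mathbb E\operatorname{val}_{\mathcal S}(T)/N$ are both $(1+o(1))\kappa^2/(2T^2)$. Apply Lemmas 1 and 2 with $L=\lceil\log^3(1/\lambda)\rceil$ and $2T\sim\log(1/\lambda)$, as in case 1 of Theorem 2. The lower and upper limits of $\mathbb E\,\nu_{\mathcal S}(\lambda)$ are then $(2\kappa^2+o(1))/\log^2(1/\lambda)$. Finally, take expectations in (1) with $\lambda=1/(k\log k)$ and $\lambda=(\log k)/k$. ∎

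## Appendix B: Proof of Proposition 3

The forms $\|(I-P_i)u\|^2$ and $\sum_{j\notin s_i}(D^{-1}u)_j^2$ have the same kernel, and there are finitely many local supports. So $\|A_{\mathcal S}v\|^2$ is within constant factors of a form $\mathcal Q(v)$ that is a sum of terms $v_t^2$ and $(v_t\pm v_{t'})^2$. Regard the latter terms as edges of a graph on the samples.

Consider a connected component with $p$ vertices. Choose a spanning tree, and change the signs of coordinates so that all tree terms are differences. A tour that traverses each tree edge twice turns $v$ into a function on a path with $2p-1$ vertices. This function has norm at least $\|v\|$, and its sum of squared differences is at most $2\mathcal Q(v)$. By the min-max principle, the eigenvalues $\mu_0\le\dots\le\mu_{p-1}$ of $\mathcal Q$ on the component satisfy

$$\mu_j\ge2\sin^2\frac{\pi j}{4p-2}\ge\frac{j^2}{2p^2}.$$

If $\mu_0>0$, then the component has a term $v_t^2$ or $(v_t+v_{t'})^2$. Every coordinate is bounded in modulus by the sum of the square roots of this term and of the $p-1$ tree terms. Hence $\|v\|^2\le p^2\mathcal Q(v)$, so that $\mu_0\ge p^{-2}$. The component therefore has at most $3p\sqrt\lambda$ eigenvalues in $(0,\lambda]$. Summing over components gives $\nu(\lambda)\le C\sqrt\lambda$.

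For the lower bound take a nonzero constant signal. All its patches have the same projector $P\ne I$. Then $H_{\mathcal S}$ is circulant, with symbol

$$\frac1n\bigl\|(I-P)(e^{\mathrm it\omega})_{t=1}^n\bigr\|^2.$$

This is a nonzero trigonometric polynomial bounded by $C\omega^2$. Letting $N\to\infty$ gives $\nu(\lambda)\ge c\sqrt\lambda$ for small $\lambda$. Proposition 1 completes the proof. ∎

## Appendix C: Proof of Theorem 4

We construct a valley by growing a signal in both directions from a fixed seed. Call a sample $x_t$ *forced* if $x$ is orthogonal to a translate of an atom whose last nonzero entry is at $t$. This relation determines $x_t$ from the preceding $n-1$ samples.

**Lemma 4.** Let $D$ be orthogonal, with an atom that is not elementary. There is $\rho>1$ with the following property. Given $x_{1-n},\dots,x_0$ with $x_0\ne0$, there is $c_x>0$ such that, for all large $L$, some forced continuation satisfies

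$$x_1^2+\dots+x_L^2\ge c_x\rho^L.$$

If $n\ge3$ and the last row of $D$ has no zero entry, one can take $\rho=\rho_n$.

*Proof.* We compare the largest growth with a mean square, a standard device for joint spectral radii [11].

Join atom $j$ to coordinate $t$ when $d_j(t)\ne0$. Take the connected component of a nonelementary atom, and let $p$ be its last coordinate. Put $\mathcal F=\{j:d_j(p)\ne0\}$. These atoms vanish beyond $p$, and $e_p=\sum_{j\in\mathcal F}d_j(p)d_j$. We have $|\mathcal F|\ge2$, since otherwise the only atom in the component would be $\pm e_p$.

At each time $t\ge1$, independently choose $j\in\mathcal F$ with probability $d_j(p)^2$, and set

$$x_t=-\frac1{d_j(p)}\sum_{i=1}^{p-1}d_j(p-i)x_{t-i}.$$

Each such sample is forced. The rows of $D$ are orthogonal, so the conditional mean of $x_t$ given the past is zero. Thus $x_1,x_2,\dots$ are centered and uncorrelated. Their variances satisfy

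$$\mathbb Ex_t^2=\beta_t+\sum_{1\le i<t}\omega_i\,\mathbb Ex_{t-i}^2,\tag{6}$$

where entries with nonpositive index are read as zero and

$$\omega_i=\sum_{j\in\mathcal F}d_j(p-i)^2,\qquad
\beta_t=\sum_{j\in\mathcal F}\Bigl(\sum_{i=t}^{p-1}d_j(p-i)x_{t-i}\Bigr)^2.$$

We have $\sum_{i\ge1}\omega_i=|\mathcal F|-1$. If $\Delta$ is the largest index with $\omega_\Delta>0$, then $\beta_\Delta=\omega_\Delta x_0^2>0$.

**The case $|\mathcal F|\ge3$.** Choose $\rho>1$ with $\sum\omega_i\rho^{-i}=1$. Let $\pi_t$ be the probability that a walk from 0 with step distribution $(\omega_i\rho^{-i})_i$ visits $t$. By (6),

$$\mathbb Ex_t^2\ge\beta_\Delta\rho^{t-\Delta}\pi_{t-\Delta}\qquad(t\ge\Delta).$$

This walk visits every interval of $\Delta$ consecutive nonnegative integers. So $\mathbb E\sum_{t=1}^Lx_t^2\ge c_x\rho^L$, and some realization does at least as well. If the last row of $D$ has no zeros, then $p=n$ and $\omega_1=\dots=\omega_{n-1}=1$, which gives $\rho=\rho_n$.

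**The case $|\mathcal F|=2$.** The two atoms form an orthonormal basis of a plane containing $e_p$. The recursion therefore takes the form

$$x_t=\epsilon_t\sum_{i=1}^\Delta\eta_ix_{t-i},$$

with $\|\eta\|=1$ and $\eta_\Delta\ne0$. Here $\epsilon_t$ takes two values $\tau$ and $-1/\tau$, and has mean 0 and variance 1. We cannot have $|\tau|=|\eta_\Delta|=1$, since the component would then consist of two elementary atoms.

Define $z^{(t)}\in\mathbb R^\Delta$ by $z^{(t)}_j=\sum_{i\ge j}\eta_ix_{t+j-i}$. Its last coordinate shows that $z^{(0)}\ne0$. It evolves by the matrices

$$B_\epsilon=K+\epsilon\,\eta e_1^T,\qquad Kz=(z_2,\dots,z_\Delta,0)^T.$$

They satisfy $\mathbb E\|B_\epsilon z\|^2=\|z\|^2$ and $|\det B_\epsilon|=|\epsilon\eta_\Delta|\ne0$. They have no common invariant subspace other than $\{0\}$ and $\mathbb R^\Delta$. Indeed, a nonzero one is invariant under both $K$ and $\eta e_1^T$. It therefore contains $e_1$, then $\eta$, and then the basis $\eta,K\eta,\dots,K^{\Delta-1}\eta$.

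Let $\mathcal C$ be the set of vectors whose norm is preserved by every product of the two matrices. We claim that $\mathcal C=\{0\}$. Each map $X\mapsto B_\epsilon XB_\epsilon^T$ sends $\operatorname{span}\{zz^T:z\in\mathcal C\}$ injectively into itself and preserves the trace there. Since this space is finite-dimensional, the inverse map does the same. So the whole group generated by the two matrices preserves the norm of each $z\in\mathcal C$. If some such $z$ were nonzero, its orbit would span $\mathbb R^\Delta$, and the group would be bounded. Both determinants would then have modulus 1, giving the excluded case $|\tau|=|\eta_\Delta|=1$.

Thus, for each unit vector, some product changes its norm. The mean squared norm over products of that length is 1, so some product increases it. By compactness of the sphere, there are $\ell$ and $\gamma>1$ such that every vector is expanded by a factor at least $\gamma$ under some product of length at most $\ell$. Concatenating these products gives a time $t\le L$ with $\|z^{(t)}\|\ge\gamma^{\lfloor L/\ell\rfloor}\|z^{(0)}\|$. We continue arbitrarily up to time $L$. Since $\|z^{(t)}\|^2\le\Delta\sum_{i=0}^{\Delta-1}x_{t-i}^2$, the lemma follows. ∎

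*Proof of Theorem 4.* In item 1, $M_{\mathcal S}$ is the coordinate projector onto the nonzero samples of the signal, so it equals the oracle.

In item 2, orthogonality forces the atoms with two nonzero entries to come in pairs, proportional to $e_t+e_{t'}$ and $e_t-e_{t'}$. The constant patch does not use the second atom of a pair, so Proposition 3 applies.

For item 3, take a nonelementary atom, and let $\delta\ge1$ be the distance between its first and last nonzero entries. Its $n-\delta$ translates that fit in $\{1,\dots,n\}$ are linearly independent. Complete them with atoms to $n-1$ independent vectors, and let $(x_1,\dots,x_n)\ne0$ be orthogonal to these.

This vector satisfies a recurrence of order $\delta$ with nonzero extreme coefficients. Its extension by that recurrence has no $\delta$ consecutive zeros. Extend it in both directions until both end samples are nonzero, and call the result the *seed*. Up to a scalar, the seed is determined by its orthogonality to translates of atoms contained in it.

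Continue the seed by $L$ samples to the right using Lemma 4. Continue it by $L$ samples to the left using the same lemma for $D$ with its rows reversed. Let $\rho$ be the smaller of the two growth constants. Append $n$ zeros and repeat the result $r$ times. This gives a signal $x$ of length $N=r(2L+O(1))$, with a valid support $\mathcal S$.

A vector in $\ker A_{\mathcal S}$ is orthogonal to every translate of an atom that is orthogonal to $x$. It therefore vanishes on the zero patches. On each copy it is a multiple of the seed, and hence of the whole copy. So $\dim\ker A_{\mathcal S}\le r$.

Split each copy at a fixed point of its seed. Let $Y$ be the $2r$-dimensional space obtained by multiplying the halves by arbitrary factors $\beta_1,\dots,\beta_{2r}$. For $v\in Y$, only patches that cross a splitting point contribute to $A_{\mathcal S}v$. The samples of $x$ in these patches lie within $n$ steps of the seed, so they are bounded independently of $L$. Consequently,

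$$\|A_{\mathcal S}v\|^2\le C\sum_l\beta_l^2,\qquad\|v\|^2\ge c\rho^L\sum_l\beta_l^2.$$

By (2), $\nu(C\rho^{-L})\ge1/(2L+C)$. Proposition 1 gives $\liminf G(k)\log k\ge\frac12\log\rho$.

Finally, suppose that $n\ge3$ and that neither extreme row has a zero. By the pairing noted above, the atoms cannot all be elementary. Both applications of Lemma 4 allow $\rho=\rho_n$, and $\rho_n\ge\rho_3=(1+\sqrt5)/2$. ∎

## References

1. D. Batenkov, Y. Romano, M. Elad: On the global-local dichotomy in sparsity modeling. arXiv:1702.03446 (2017).
2. H. H. Bauschke, F. Deutsch, H. Hundal: Characterizing arbitrarily slow convergence in the method of alternating projections. Int. Trans. Oper. Res. 16 (2009).
3. R. Berthier, F. Bach, P. Gaillard: Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. SIAM J. Math. Data Sci. 2 (2020).
4. R. R. Coifman, D. L. Donoho: Translation-invariant de-noising. In: Wavelets and Statistics. Springer (1995).
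5. J. Dodziuk, P. Linnell, V. Mathai, T. Schick, S. Yates: Approximating $L^2$-invariants and the Atiyah conjecture. Comm. Pure Appl. Math. 56 (2003).
6. F. J. Dyson: The dynamics of a disordered linear chain. Phys. Rev. 92 (1953).
7. M. Elad, M. Aharon: Image denoising via sparse and redundant representations over learned dictionaries. IEEE Trans. Image Process. 15 (2006).
8. G. Elek: The strong approximation conjecture holds for amenable groups. J. Funct. Anal. 239 (2006).
9. A. K. Fletcher, K. Ramchandran, V. K. Goyal: Wavelet denoising by recursive cycle spinning. In: Proc. IEEE ICIP (2002).
10. Ł. Grabowski: Group ring elements with large spectral density. arXiv:1409.3212 (2014).
11. R. Jungers: The Joint Spectral Radius: Theory and Applications. Springer (2009).
12. M. Kotowski, B. Virág: Dyson's spike for random Schroedinger operators and Novikov–Shubin invariants of groups. arXiv:1602.06626 (2016).
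13. W. Lück: Approximating $L^2$-invariants by their finite-dimensional analogues. Geom. Funct. Anal. 4 (1994).
14. W. Lück: $L^2$-Invariants: Theory and Applications to Geometry and K-Theory. Springer (2002).
15. F. Pedregosa, D. Scieur: Average-case acceleration through spectral density estimation. In: Proc. ICML (2020).
16. S. Reich, R. Zalas: The optimal error bound for the method of simultaneous projections. arXiv:1704.00308 (2017).
17. Y. Romano, M. Elad: Boosting of image denoising algorithms. SIAM J. Imaging Sci. 8 (2015).
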